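# One learning problem can have every learning rate

Claude

*Autonomous unpublished manuscript*

**Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff found a learning problem whose solvability is independent of the standard axioms of mathematics. Their problem has two possible behaviours: its error decays like 1/n, or it does not decay at all. Here we show that the axioms can leave the entire learning curve undetermined. We describe one explicit family of closed subsets of [0, 1] and determine, up to a universal constant, all the learning curves it can have. They are exactly the rates r(n) for which r(n) is non-increasing and n·r(n) is non-decreasing. The proof links each scale of accuracy to its own covering number of the real line.**

An independence theorem shows that a question has at least two possible answers. The natural next task is to list all of them. For the sizes of power sets of regular cardinals, this second step was taken by Easton [1].

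We take the corresponding step for the undecidability of learnability [2,3]. We exhibit a single learning problem for which the axioms of set theory (ZFC) prove two elementary constraints on the learning rate. Every rate that obeys these constraints is the optimal rate in some model of the axioms.

## Known independence results

We work with the 'estimating the maximum' (EMX) problem of ref. [2]. Let $\mathcal F$ be a family of subsets of a domain $X$. A learner is a function $G:X^n\to\mathcal F$. It receives $n$ independent samples from an unknown distribution $P$, and aims for a set of measure close to $\mathrm{Opt}_P=\sup_{h\in\mathcal F}P(h)$. As in ref. [2], all distributions are finitely supported. The *learning curve* of $\mathcal F$ is

$$e_{\mathcal F}(n)=\inf_G\ \sup_P\ \mathbb E_{S\sim P^n}\big[\mathrm{Opt}_P-P(G(S))\big].$$

The family is $(\epsilon,\delta)$-learnable if some learner, for every $P$, has error at least $\epsilon$ with probability at most $\delta$. This holds if $e_{\mathcal F}(n)<\epsilon\delta$ for some $n$, and fails if $e_{\mathcal F}(n)>\epsilon+\delta$ for all $n$.

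The main theorem of ref. [2] concerns the family $\mathcal F^*$ of finite subsets of [0, 1]. It is (1/3, 1/3)-learnable exactly when $2^{\aleph_0}<\aleph_\omega$, which ZFC does not decide. When it is learnable its curve is of order $1/n$, and the size of the continuum affects only the constant [3]. Hart [4] related this to a theorem of Kuratowski [5]. He and Pestov [6] showed that the learners cannot be measurable.

Independence has since been proved for class-ratio learning [7], bandit learning [8], proper multiclass learning [9] and deterministic proper positive-only learning [10]. These results contrast a world where learning is possible with a world where it is not. Other examples encode arithmetical statements [11,12], so models that disagree about them must have different integers. Separately, many different learning rates are known to occur when the class may depend on the rate [13].

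## Independence of the learning rate

Call a function $r:\{1,2,\dots\}\to(0,1]$ *admissible* if $r(1)=1$, $r(n)$ is non-increasing and $n\,r(n)$ is non-decreasing. Write $f\asymp g$ if $g(n)/1000\le f(n)\le1000\,g(n)$ for all $n\ge1$.

In Definition 2 we describe a Borel family $\mathcal U\supseteq\mathcal F^*$ of closed subsets of [0, 1]. Like $\mathcal F^*$, it has one parameter-free definition, which each model of ZFC interprets over its own reals.

**Theorem.**

*(a) ZFC proves that $e_{\mathcal U}\asymp r$ for some admissible $r$.*

*(b) Assume the generalized continuum hypothesis (GCH), and let $r$ be any admissible function. There is a cardinal-preserving forcing extension in which $e_{\mathcal U}\asymp r$ and $2^\lambda=\max(\lambda^+,\aleph_{\omega+1})$ for every infinite cardinal $\lambda$. For $r\equiv1$, the extension satisfies $e_{\mathcal U}\equiv1$.*

If ZFC is consistent, then so is ZFC with GCH. Each of the following statements is therefore consistent relative to ZFC.

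- The family $\mathcal U$ is learnable at rate $1/n$.
- Its optimal rate is $n^{-\alpha}$, for any rational $0<\alpha<1$ chosen in advance.
- It is learnable to every accuracy, but not with polynomially many samples. Take $r(n)=1/(1+\ln n)$.
- It is (1/3, 1/3)-learnable, but not learnable to every accuracy. Take $r(n)=\max(1/n,10^{-5})$.
- It is not (1/3, 1/3)-learnable.

The first and last items give the conclusion of ref. [2] for $\mathcal U$. The theorem extends these two behaviours to continuum many, and part (a) shows that the list is complete. The worlds in part (b) all have the same integers, cardinals and cardinal exponentiation.

## Learning and covering

The difficulty of learning $\mathcal F^*$ is governed by one number, the index $k$ for which $2^{\aleph_0}=\aleph_k$. To encode a whole curve we need infinitely many numbers that can be set separately.

We use a sequence of notions of smallness, called $j$-thinness. The $j$th number, $N_j$, is the index for which it takes $\aleph_{N_j}$ many $j$-thin sets to cover [0, 1]. Goldstern and Shelah [14] showed how to give different values to many covering numbers of this kind, and we use their method.

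The family $\mathcal U$ attaches $N_j$ to accuracy $2^{-j}$. The $j$th part of the domain has $2^j$ cells, and a hypothesis has to be $j$-thin in only one of them. A learner can give up a light cell and lose about a $2^{-j}$ fraction of the mass there. To lose much less, it needs about $N_j$ samples. In the worlds we build, $e_{\mathcal U}(n)$ is, up to a constant factor,

$$\sum_{j\ge0}2^{-j}\min(1,N_j/n).$$

Every admissible rate has this form, again up to a constant factor.

## The role of the continuum

Part (b) takes place at $2^{\aleph_0}=\aleph_{\omega+1}$, and no smaller value would work. Below $\aleph_\omega$, the learning curve of any Borel family of closed sets is essentially determined by its finite restrictions, which forcing cannot change. We prove this in the section 'No freedom below $\aleph_\omega$'.

## Learning curves and covers

This section defines $\mathcal U$, reduces its learning curve to a covering problem (Lemma 1) and proves part (a).

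**The family.** Write $[b]=\{0,\dots,b-1\}$. Define integers

$$w_1=2,\qquad b_\ell=w_\ell^{\,\ell w_\ell},\qquad w_{\ell+1}=w_\ell b_\ell .$$

Note that $b_1\cdots b_{\ell-1}\le w_\ell$. Let $Z=\prod_{\ell\ge1}[b_\ell]$, and read $z\in Z$ as the digits of the number

$$\pi(z)=\sum_{\ell\ge1}\frac{z(\ell)}{b_1\cdots b_\ell}.$$

The map $\pi:Z\to[0,1]$ is continuous and onto. Every number has at most two preimages, and an irrational number has exactly one. For $j\ge-1$, a position $\ell$ has *type* $j$ if it is an odd multiple of $2^{j+1}$. Type $-1$ will serve only to enlarge the continuum.

**Definition 1 (thin sets).** *For $j\ge0$, a $j$-box is a set of the form*

$$\pi\big(\{z\in Z: z(\ell)\in\varphi(\ell)\text{ for all }\ell\text{ of type }j\}\big),$$

*where the sets $\varphi(\ell)\subseteq[b_\ell]$ satisfy $|\varphi(\ell)|\le kw_\ell$ for some integer $k$ independent of $\ell$. A set is $j$-thin if it is contained in a $j$-box.*

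Boxes are compact. They have Lebesgue measure zero, because $w_\ell/b_\ell\to0$. Finite sets are $j$-thin, and so are finite unions of $j$-thin sets.

For $j\ge0$, divide $(2^{-j-1},2^{-j})$ into $2^j$ open intervals of equal length, called *cells*. For $t\in[2^j]$, let $a_{j,t}$ be the increasing affine bijection from $(0,1)$ onto the $t$th cell.

**Definition 2 (the family $\mathcal U$).** *A closed set $h\subseteq[0,1]$ belongs to $\mathcal U$ if for every $j\ge0$ there is $t\in[2^j]$ such that $a_{j,t}^{-1}(h)$ is $j$-thin.*

All finite sets belong to $\mathcal U$, so $\mathrm{Opt}_P=1$ for every $P$.

The family is Borel in the space of closed sets. Indeed, for fixed $j,t,k$ the condition in Definition 2 is closed. If $h_i\to h$ in the Hausdorff metric, a subsequence of the witnesses $\varphi_i$ converges at each position. Since the cell is open, the limit is a witness for $h$.

**The covering problem.** Let $Y$ consist of all pairs $(j,y)$ with $j\ge0$ and $y\in(0,1)$, together with a blank symbol $*$.

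**Definition 3 (covers).** *A cover is a sequence $A=(A_j)_{j\ge0}$ in which $A_j$ is $j$-thin. Its loss under a distribution $Q$ on $Y$ is*

$$L_Q(A)=\sum_j2^{-j}\,Q\{(j,y):y\notin A_j\}.$$

*A rule maps each sample $S\in Y^n$ to a cover $A(S)$. Put*

$$\rho(n)=\inf_A\ \sup_Q\ \mathbb E_{S\sim Q^n}L_Q(A(S)).$$

Both $\rho$ and $e_{\mathcal U}$ are non-increasing and at most 1. The advantage of covers is that the coordinatewise union of finitely many covers is again a cover.

**Lemma 1.** *For all $1\le n\le m$:*

1. $\rho(n)\ge 1/(4n)$;
2. $n\rho(n)\le4m\rho(m)$;
3. $\rho(n)\le e_{\mathcal U}(n)\le96\rho(n)$.

Part (a) of the main theorem follows at once. Let $r_0(n)=\sup_k\rho(k)\min(1,k/n)$. Then $r_0$ is non-increasing and $n\,r_0(n)$ is non-decreasing. Item 2 gives $\rho\le r_0\le4\rho$, and item 1 gives $r_0(1)=\rho(1)\in[1/4,1]$. So $r=r_0/r_0(1)$ is admissible, and $r/16\le e_{\mathcal U}\le96r$.

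To turn a cover into a hypothesis, the learner must choose a cell for every $j$. The next lemma makes all these choices deterministically, at a total additive cost of $1/(n+1)$.

**Lemma 2.** *Let $E_{j,t}$, for $j\ge0$ and $t\in[2^j]$, be disjoint subsets of a set $X$. There are functions $t_j:X^n\to[2^j]$ such that for every $P$,*

$$\mathbb E_{S\sim P^n}\sum_jP\big(E_{j,t_j(S)}\big)\le4\sum_{j,t}2^{-j}P(E_{j,t})+\frac1{n+1}.$$

*Proof of Lemma 1.* For item 1, fix a rule $A$ and choose $y\in(0,1)\setminus A_0(*,\dots,*)$. Let $Q$ give mass $1/(2n)$ to $(0,y)$ and the rest to $*$. The sample is entirely blank with probability at least 1/2, and the loss is then $1/(2n)$.

For item 2, let $A$ be a rule for $m$ samples. For $S\in Y^n$ and $T\subseteq\{1,\dots,m\}$ with $|T|\le n$, let $S_T\in Y^m$ have the first $|T|$ entries of $S$ in the positions $T$ and blanks elsewhere. Let $A'(S)$ be the union of the covers $A(S_T)$ over all such $T$.

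Given $Q$, put $p=n/(2m)$ and $Q'=pQ+(1-p)\delta_*$. A sample from $Q'$ can be drawn by putting each position in $T$ independently with probability $p$, and filling these positions from $Q$. By Markov's inequality, $|T|\le n$ with probability at least 1/2. Also $L_{Q'}=pL_Q$. The expected loss of $A$ under $Q'$ is therefore at least $p/2$ times that of $A'$ under $Q$. This proves item 2.

For item 3, define $\psi:[0,1]\to Y$ by $\psi(a_{j,t}(y))=(j,y)$, and $\psi=*$ outside the cells. The *lifts* of $(j,y)$ are the $2^j$ points $a_{j,t}(y)$. The only lift of $*$ is 0. Given a learner $G$ for $\mathcal U$, put

$$A_j(S)=\bigcup_{S'}\ \bigcap_{t\in[2^j]}a_{j,t}^{-1}(G(S')),$$

where $S'$ ranges over the finitely many coordinatewise lifts of $S$. This set is $j$-thin. Given $Q$, let $P$ be the distribution of a uniformly random lift of a point drawn from $Q$. If $S'\sim P^n$, then $S=\psi(S')$ has distribution $Q^n$. Whenever $y\notin A_j(S)$, the set $G(S')$ misses a lift of $(j,y)$, and this lift has mass $2^{-j}Q\{(j,y)\}$. Thus $1-P(G(S'))\ge L_Q(A(S))$, and $\rho(n)\le e_{\mathcal U}(n)$.

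Conversely, take a rule for $n$ samples, and enlarge its output sets to boxes. We build a learner for $2n$ samples. Apply the rule to the $\psi$-image of the first half of the sample to get a cover $A$. Put $E_{j,t}=a_{j,t}((0,1)\setminus A_j)$. Apply Lemma 2 to the second half, and output

$$h=[0,1]\setminus\bigcup_jE_{j,t_j}.$$

The sets $E_{j,t}$ are open and $a_{j,t_j}^{-1}(h)\subseteq A_j$, so $h\in\mathcal U$. If $Q$ is the image of $P$ under $\psi$, then $\sum_{j,t}2^{-j}P(E_{j,t})=L_Q(A)$. Hence, using item 1,

$$e_{\mathcal U}(2n)\le4\rho(n)+\frac1{n+1}\le8\rho(n).$$

For $n\ge2$ we have $\lfloor n/2\rfloor\ge n/3$, so item 2 gives $e_{\mathcal U}(n)\le8\rho(\lfloor n/2\rfloor)\le96\rho(n)$. The case $n=1$ follows from item 1. ∎

*Proof of Lemma 2.* We combine a leave-one-out argument, in the style of ref. [15], with the rounding theorem of Lenstra, Shmoys and Tardos [16]:

> Consider finitely many jobs and machines. Each job is allowed on some of the machines, with a running time that depends on the machine and is at most $T$. If the jobs can be split fractionally among their allowed machines with every load at most $D$, then each job can be assigned to one allowed machine with every load at most $D+T$.

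A *count vector* $c=(c_{j,t})$ is an array of non-negative integers, only finitely many of them non-zero. Its *totals* are the numbers $\sum_tc_{j,t}$. Put $W(c)=\sum_{j,t}2^{-j}c_{j,t}$, and let $\mathbf 1_{j,t}$ denote a unit vector. We shall define $\tau(c,j)\in[2^j]$ so that every count vector $d$ satisfies

$$\sum_{(j,t):\ d_{j,t}\ge1,\ \tau(d-\mathbf 1_{j,t},\,j)=t}d_{j,t}\ \le\ 4W(d)+1.\tag{1}$$

Fix a sequence of totals $s=(s_j)$. The machines are the finitely many count vectors $d$ with totals $s$. They share one value $W$ of $W(d)$. The jobs are the pairs $(c,j)$ in which $c$ has totals $s$, except that its $j$th total is $s_j-1$. Every pair $(c,j)$ is a job for exactly one $s$.

Call $t$ *light* for $(c,j)$ if $c_{j,t}\le2^{1-j}s_j$. At least half of the $t\in[2^j]$ are light. For each light $t$, allow the job on the machine $d=c+\mathbf 1_{j,t}$, with running time $d_{j,t}\le2W+1$. If each job is split evenly among its allowed machines, the load of $d$ is at most $\sum_{j,t}2^{1-j}d_{j,t}=2W$. Round this assignment, and set $\tau(c,j)=t$ when the job goes to $c+\mathbf 1_{j,t}$. The left side of (1) is the resulting load of $d$, so (1) holds.

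Now put $t_j(S)=\tau(c,j)$, where $c_{j,t}$ counts the entries of $S$ in $E_{j,t}$. Draw $n+1$ points from $P$, with count vector $d$. The left side of (1) counts the points that lie in a set selected using the other $n$ points. By symmetry, its expectation is $n+1$ times the quantity we wish to bound. Finally, $\mathbb E\,W(d)=(n+1)\sum_{j,t}2^{-j}P(E_{j,t})$. ∎

## Covers and cardinalities

We next bound $\rho$ in terms of cardinals. The upper bound is the compression argument of refs. [2,3], applied to the indices of a covering.

**Lemma 3.** *Let $N$ be a non-negative integer, and let $X'\subseteq X$ be covered by sets $(T_\xi)_{\xi<\omega_N}$. There is a map taking each $S\in X^n$ to a finite union $T(S)$ of these sets such that, for every $P$,*

$$\mathbb E_{S\sim P^n}P(X'\setminus T(S))\le\frac{N+1}{n+1}.$$

*Proof.* By Section 5 of ref. [3], there is a map $\eta$ from sequences of at most $N+1$ elements of $\omega_N$ to finite subsets of $\omega_N$ with the following property. Every finite $K\subseteq\omega_N$ is contained in $\eta(u)$ for some such sequence $u$ of elements of $K$.

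Give each $x\in X'$ an index $\xi$ with $x\in T_\xi$. Let $T(S)$ be the union of the $T_\xi$ with $\xi\in\eta(u)$, over all sequences $u$ of at most $N+1$ indices of entries of $S$.

Among any $n+1$ points, at most $N+1$ are needed to reconstruct the indices of all those in $X'$. Each remaining point in $X'$ is covered by the set computed from the other $n$ points. Symmetry gives the bound. ∎

For the lower bound, call $\Lambda\subseteq(0,1)$ a *$j$-Luzin set* if it meets every $j$-thin set in a countable set. The next lemma adapts Kuratowski's free set argument [5].

**Lemma 4.** *Suppose that for $i=1,\dots,m$ there is a $j_i$-Luzin set of cardinality at least $\aleph_i$. For every rule $A$ there are distinct points $v_i=(j_i,y_i)$ such that $y_i\notin A_{j_i}(S)$ whenever all entries of $S$ lie in $\{*\}\cup\{v_k:k\ne i\}$.*

*Proof.* Take $j_i$-Luzin sets $\Lambda_i$ of cardinality exactly $\aleph_i$. Make them disjoint by removing the smaller ones from the larger. We choose $y_m,\dots,y_1$ in this order, with $y_i\in\Lambda_i$. At step $i$, consider all samples $S$ with entries in

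$$\{*\}\cup\{v_{i+1},\dots,v_m\}\cup\bigcup_{k<i}\big(\{j_k\}\times\Lambda_k\big).$$

There are at most $\aleph_{i-1}$ of them, and each $A_{j_i}(S)$ contains only countably many points of $\Lambda_i$. Choose $y_i\in\Lambda_i$ outside all these sets. ∎

The following theorem provides worlds in which the two bounds meet.

**Theorem 1.** *Assume GCH, and let $\kappa_j\in\{\aleph_k:1\le k<\omega\}\cup\{\aleph_{\omega+1}\}$ for $j\ge0$. There is a cardinal-preserving forcing extension in which $2^\lambda=\max(\lambda^+,\aleph_{\omega+1})$ for all infinite $\lambda$, and for every $j\ge0$:*

- *there is a $j$-Luzin set of cardinality $\kappa_j$;*
- *the interval [0, 1] is covered by $\kappa_j$ many $j$-boxes.*

We first deduce the rest of the main theorem.

*Proof of part (b).* Let $r$ be admissible. We use the standard concave majorant

$$R(x)=\inf_{m\ge1}r(m)(m+x),\qquad x\ge0.$$

It is non-negative, non-decreasing and concave, and

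$$n\,r(n)\le R(n)\le2n\,r(n).$$

For the upper bound take $m=n$. For the lower bound, use $r(m)\ge r(n)$ when $m\le n$ and $m\,r(m)\ge n\,r(n)$ when $m\ge n$.

Put $\gamma_1=R(1)\in[1,2]$ and $\gamma_i=R(i)-R(i-1)$ for $i\ge2$. This sequence is non-increasing and non-negative. Let $j(i)$ be the least $j\ge0$ with $2^{-j}\le\gamma_i$. If $\gamma_i=0$, put $j(i)=\infty$ and $2^{-j(i)}=0$. In all cases $\gamma_i/2\le2^{-j(i)}\le\gamma_i$. Therefore

$$\sigma(n):=\frac1n\sum_{i=1}^n2^{-j(i)}\quad\text{satisfies}\quad \frac{r(n)}2\le\sigma(n)\le2r(n).$$

Let $N_j\in\{1,2,\dots,\infty\}$ be the number of $i$ with $j(i)\le j$. Since $j(i)$ is non-decreasing, $i\le N_j$ exactly when $j(i)\le j$. Apply Theorem 1 with $\kappa_j=\aleph_{N_j}$ if $N_j$ is finite, and $\kappa_j=\aleph_{\omega+1}$ otherwise. We work in the extension.

For finite $N_j$, define $A_j(S)$ by Lemma 3 with $X=Y$ and $X'=\{j\}\times(0,1)$. For infinite $N_j$, put $A_j(S)=\varnothing$. This gives

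$$\rho(n)\le\sum_j2^{-j}\min\Big(1,\frac{N_j+1}{n+1}\Big)\le\frac2n\sum_j2^{-j}\min(n,N_j)=\frac2n\sum_{i=1}^n\ \sum_{j\ge j(i)}2^{-j}=4\sigma(n).$$

For the other direction, fix a rule $A$. The $i\le n$ with $j(i)<\infty$ form an initial segment, and each satisfies $\kappa_{j(i)}\ge\aleph_i$. Apply Lemma 4 to them, with $j_i=j(i)$. Let $Q$ give mass $1/(2n)$ to each $v_i$ and the rest to $*$. With probability at least 1/2, the point $v_i$ is absent from the sample. It then contributes $2^{-j(i)}/(2n)$ to the loss. Thus $\rho(n)\ge\sigma(n)/4$.

Lemma 1 now gives $r/8\le e_{\mathcal U}\le768r$.

If $r\equiv1$, then $R(x)=1+x$ and $N_0=\infty$. Apply Lemma 4 with all $j_i=0$, and let $Q$ be uniform on $v_1,\dots,v_m$. This shows that $e_{\mathcal U}(n)\ge\rho(n)\ge1-n/m$ for every $m$, so $e_{\mathcal U}\equiv1$. ∎

**The forcing.** The covering assertion of Theorem 1 is in essence a case of the theorem of Goldstern and Shelah [14]. We also need the Luzin sets, so we give a full proof, using a simplified form of their product forcing. Lemmas 5 and 6 are versions of the techniques known as continuous and rapid reading [14,17]. General facts about forcing can be found in ref. [18].

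Put $\kappa_{-1}=\aleph_{\omega+1}$. Take disjoint sets $I_j$ of cardinality $\kappa_j$ for $j\ge-1$, and let $I$ be their union. A *slot* is a pair $(\alpha,\ell)$ with $\alpha\in I_j$ and $\ell$ of type $j$. The *norm* of a non-empty set $K\subseteq[b_\ell]$ is

$$\|K\|_\ell=\frac{\log|K|}{\log(w_\ell^{\,w_\ell})}.$$

The full set $[b_\ell]$ has norm $\ell$.

A *condition* $p$ has a non-empty countable domain $\mathrm{dom}(p)\subseteq I$. It has a non-empty *entry* $p(\alpha,\ell)\subseteq[b_\ell]$ for each slot with $\alpha\in\mathrm{dom}(p)$. For each such $\alpha$, the norms of its entries must be unbounded. We write $q\le p$ if $\mathrm{dom}(q)\supseteq\mathrm{dom}(p)$ and $q(\alpha,\ell)\subseteq p(\alpha,\ell)$ for all slots of $p$.

A generic filter selects one value $z_\alpha(\ell)$ in every slot. Setting the remaining digits to 0 gives points $z_\alpha\in Z$.

An entry *splits* if it has more than one element. A condition is *modest* if at most one entry splits at each position $\ell$. Every condition $p$ has a modest extension. To find one, list $\mathrm{dom}(p)$ as $\alpha_1,\alpha_2,\dots$ with each element appearing infinitely often. Choose $\ell_1<\ell_2<\cdots$ with $\|p(\alpha_k,\ell_k)\|_{\ell_k}\ge k$, and shrink all other entries to singletons.

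An *$H$-choice* $u$ for a modest $p$ selects one element from each splitting entry at a position below $H$. Let $p^u$ be the result of shrinking these entries accordingly. There are finitely many $H$-choices. Every extension of $p$ is compatible with some $p^u$, so a generic filter containing $p$ contains one of them.

For modest conditions, write $q\le_Hp$ if $q\le p$ and they have the same splitting slots and entries below $H$. They then have the same $H$-choices, and $q^u\le p^u$.

**Lemma 5.** *Suppose $p$ forces that $\dot f$ is a sequence of ground model objects. There are a modest $q\le p$ and integers $H_1<H_2<\cdots$ such that $q^u$ decides $\dot f(k)$ for every $k$ and every $H_k$-choice $u$.*

*Proof.* First fix a modest $p'\le p$, integers $H$ and $k$, and an $H$-choice $u$. Extend $(p')^u$ to decide $\dot f(k)$. Shrink all entries below $H$ to singletons and make the condition modest. Then restore the splitting entries of $p'$ below $H$. The result is a condition $p''\le_Hp'$ such that $(p'')^u$ decides $\dot f(k)$. Finitely many repetitions achieve this for all $H$-choices at once.

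Now start from a modest $p_0\le p$ and $H_0=1$. At step $k\ge1$, pick $\alpha_k\in\mathrm{dom}(p_{k-1})$. Pick $H_k>H_{k-1}$ so that $p_{k-1}$ has an entry of norm at least $k$ in a slot $(\alpha_k,\ell)$ with $\ell<H_k$. Take $p_k\le_{H_k}p_{k-1}$ such that every $H_k$-choice decides $\dot f(k)$. The domains are countable, so the usual bookkeeping ensures that each element of their union is picked infinitely often.

Every entry is eventually constant. Let $q$ consist of the final entries. The entry of norm at least $k$ chosen at step $k$ is never changed, so $q$ is a condition. It is modest, and $q\le_{H_k}p_k$ for every $k$. ∎

**Lemma 6.** *Let $K_\ell\subseteq[b_\ell]$ be non-empty, and let $\Phi:\prod_\ell K_\ell\to Z$ be continuous. There are non-empty $K'_\ell\subseteq K_\ell$ with $\|K'_\ell\|_\ell\ge\|K_\ell\|_\ell-1$ such that, on $\prod_\ell K'_\ell$, each digit $\Phi(g)(\ell)$ depends only on $g(1),\dots,g(\ell)$.*

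*Proof.* We first arrange this for the digits $\ell\le m$. By continuity, these digits depend only on $g(1),\dots,g(H)$ for some $H\ge m$. Put $K'_\ell=K_\ell$ for $\ell>H$. We go down from $\ell=H$ and maintain the following statement:

> On $\prod_{i\le\ell}K_i\times\prod_{i>\ell}K'_i$, the first $\min(\ell,m)$ digits of $\Phi(g)$ depend only on $g(1),\dots,g(\ell)$.

Suppose it holds for $\ell$. Each value $g(\ell)\in K_\ell$ then determines a function from $(g(1),\dots,g(\ell-1))$ to the first $\min(\ell-1,m)$ digits. There are at most $w_\ell$ possible inputs and at most $w_\ell$ possible outputs, so there are at most $w_\ell^{\,w_\ell}$ such functions. Let $K'_\ell$ be a largest set of values that determine the same function. The norm drops by at most 1, and the statement holds for $\ell-1$.

Thus for each $m$, some sequence $(K'_\ell)$ works for the first $m$ digits. Each $K'_\ell$ has finitely many possible values, and the requirement on any one digit involves only finitely many of these sets. By compactness, one sequence works for all digits. ∎

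*Proof of Theorem 1.* We check the cardinals, the Luzin sets and the coverings in turn.

*Cardinals.* By Lemma 5, the range of any countable sequence of ordinals in the extension lies in a countable ground model set. So $\aleph_1$ is preserved. By the continuum hypothesis and the $\Delta$-system lemma, any $\aleph_2$ conditions include two that agree on the intersection of their domains. These two are compatible. Antichains therefore have size at most $\aleph_1$, and all cardinals are preserved.

There are $\aleph_{\omega+1}$ conditions. Counting names under GCH gives $2^\lambda\le\max(\lambda^+,\aleph_{\omega+1})$ in the extension.

For distinct $\alpha,\beta\in I_j$ in the domain of a modest condition, there is a position where the entry of $\alpha$ splits and that of $\beta$ does not. We can force different values there. So the points $z_\alpha$ with $\alpha\in I_j$ are distinct. Taking $j=-1$ gives $2^{\aleph_0}\ge\aleph_{\omega+1}$, and the formula for $2^\lambda$ follows.

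*Luzin sets.* Fix $j\ge0$. Suppose $p$ forces that $\dot\varphi$ defines a $j$-box with constant $k$. Put $\dot\varphi(\ell)=\varnothing$ at positions of other types. Apply Lemma 5 to $\dot\varphi$ to get $q\le p$ and $(H_\ell)$. We claim that for each $\alpha\in I_j\setminus\mathrm{dom}(q)$, the condition $q$ forces $z_\alpha(\ell)\notin\dot\varphi(\ell)$ for some $\ell$ of type $j$.

Let $q'\le q$. We may assume $\alpha\in\mathrm{dom}(q')$, by adding full entries if necessary. Since the norms are unbounded, some $\ell$ has $|q'(\alpha,\ell)|>kw_\ell$. Shrink to singletons the entries $q'(\beta,i)$ with $\beta\in\mathrm{dom}(q)$ and $i<H_\ell$. The resulting condition extends some $q^u$, so it decides $\dot\varphi(\ell)$. Its entry at $(\alpha,\ell)$ is unchanged, and we can shrink that entry to a value outside the decided set. This proves the claim.

By density, for every $\varphi$ defining a $j$-box in the extension, only countably many $z_\alpha$ with $\alpha\in I_j$ satisfy its constraints. Irrational numbers have unique digit sequences. Hence $\{\pi(z_\alpha):\alpha\in I_j\}\setminus\mathbb Q$ is a $j$-Luzin set of cardinality $\kappa_j$.

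*Coverings.* Fix $j\ge0$, and suppose $p$ forces $\dot z\in Z$. Apply Lemma 5 to $\dot z$ to get a modest $q\le p$. If $q$ has a splitting slot $(\alpha_\ell,\ell)$ at position $\ell$, let $K_\ell$ be its entry and put $g(\ell)=z_{\alpha_\ell}(\ell)$. Otherwise put $K_\ell=\{0\}$ and $g(\ell)=0$.

The decisions in Lemma 5 define, in the ground model, a continuous map $\Phi:\prod K_\ell\to Z$ such that $q$ forces $\dot z=\Phi(g)$. Shrink the splitting entries to the sets $K'_\ell$ of Lemma 6. The norms remain unbounded, so this gives a condition $q'\le q$. It forces

$$\dot z(\ell)=\Phi_\ell(g(1),\dots,g(\ell))$$

for a ground model sequence of finite tables $\Phi_\ell:\prod_{i\le\ell}K'_i\to[b_\ell]$. For $\ell$ of type $j$, put

$$\varphi(\ell)=\Big\{\Phi_\ell(u,g(\ell)):u\in\prod_{i<\ell}K'_i\Big\}.$$

Then $|\varphi(\ell)|\le w_\ell$, and $q'$ forces that $\pi(\dot z)$ lies in the $j$-box defined by $\varphi$.

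If $\ell$ has type $j$, then $\alpha_\ell$, when defined, belongs to $I_j$. So, given the generic filter, the box is determined by two ground model objects: the sequence $(\Phi_\ell)$, and the partial sequence $(\alpha_\ell)_{\ell\text{ of type }j}$ of elements of $I_j$. The ground model has only $2^{\aleph_0}\cdot\kappa_j^{\aleph_0}=\kappa_j$ such pairs. By density, the boxes they determine cover [0, 1]. ∎

## No freedom below $\aleph_\omega$

For a family $\mathcal F$ on $X$, let $e^{\mathrm{fin}}_{\mathcal F}(n)$ be the supremum, over finite $D\subseteq X$, of the learning curve at $n$ of the restriction $\{h\cap D:h\in\mathcal F\}$ on the domain $D$. Clearly $e^{\mathrm{fin}}_{\mathcal F}\le e_{\mathcal F}$.

On small domains there is a converse, obtained by using compression to pass to a finite set. Ref. [10] makes a related use of compression for positive-only learning.

**Theorem 2.** *If $|X|\le\aleph_k$ for an integer $k$, then every non-empty family $\mathcal F$ on $X$ satisfies*

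$$e_{\mathcal F}(3n)\le e^{\mathrm{fin}}_{\mathcal F}(n)+\frac{3(k+1)}{n+1}.$$

*Proof.* Apply Lemma 3 to the covering of $X$ by singletons. The first $n$ samples give a finite set $D$ for which $\theta=P(X\setminus D)$ has expectation at most $(k+1)/(n+1)$.

Of the remaining $2n$ samples, pass the first $n$ that fall in $D$ to an optimal learner for the restriction to $D$. Output a member of $\mathcal F$ with the restriction it returns. If fewer than $n$ fall in $D$, output any member. Given $D$, this last event has probability at most $2\theta$, by Markov's inequality.

Otherwise, the points passed on are independent draws from the conditional distribution $P_D$. Every $h\in\mathcal F$ satisfies

$$\mathrm{Opt}_P-P(h)\le\theta+\mathrm{Opt}_{P_D}-P_D(h).$$

The expected error is thus at most $e^{\mathrm{fin}}_{\mathcal F}(n)+3\,\mathbb E\theta$. ∎

Now let $\mathcal F$ be a Borel family of closed subsets of [0, 1]. The assertion that a given finite set system occurs as a restriction of $\mathcal F$ is $\Sigma^1_2$. By Shoenfield's theorem [18], forcing does not change the truth of such assertions. So $e^{\mathrm{fin}}_{\mathcal F}$ is the same in all forcing extensions.

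Suppose $e_{\mathcal F}\asymp r_1$ in an extension with $2^{\aleph_0}=\aleph_k$, and $e_{\mathcal F}\asymp r_2$ in any other extension, where both rates are admissible. Since $r_1(n)\le3r_1(3n)$ and $r_2(n)\ge1/n$, Theorem 2 gives $r_1=O((k+1)r_2)$.

Among extensions with $2^{\aleph_0}<\aleph_\omega$, the family can therefore have only one admissible rate, up to constant factors. The continuum cannot equal $\aleph_\omega$, so the value $\aleph_{\omega+1}$ in the main theorem is the least possible.

## Conclusion

For the family $\mathcal U$, we have found all learning rates that set theory allows, up to a universal constant. The axioms do not settle whether it is learnable. Adding learnability as an axiom still does not settle whether polynomially many samples suffice, and adding polynomial learnability does not settle the exponent.

As in ref. [2], our learners are arbitrary functions built with the axiom of choice, and we make no claim that they are measurable or computable. We do not know whether a Borel family that ZFC proves learnable can consistently have every admissible rate tending to zero.
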